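\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\cC}{\mathcal{C}}

\title{Optimal composition of randomized $k$-server algorithms on decomposable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a metric space made of blocks whose common distance is at least $\mu$ times their diameter. Suppose that for $2\le\ell\le k$ every block has an $f(\ell)$-competitive randomized $\ell$-server algorithm with a small additive term, where $f(\ell)/\ln\ell$ is nondecreasing. For $\mu\ge k$, Nagy-Gy\"orgy obtained the ratio $O(f(k)\log k)$ on the whole space. Under the same assumptions we obtain $(1+o(1))\max\{f(k),\ln k\}$, which is asymptotically best possible. For $\mu\ge Ck$, where $C$ is an absolute constant, we obtain $\max\{f(k),C\ln k\}$, so nothing at all is lost if $f(k)\ge C\ln k$. The geometry and the number of the blocks are arbitrary. We also get the ratio $(1+o(1))\ln k$, with the optimal leading constant, on $\mu$-HSTs of height $o(\log k)$ with $\mu\ge\ln^3k$.
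\end{abstract}

\noindent\textbf{Keywords:} $k$-server, online algorithms, randomization, decomposable spaces.

\section{Introduction}

In paging, a cache of $k$ pages has to be managed without knowing which pages will be needed. The $k$-server problem of Manasse, McGeoch and Sleator \cite{MMS} adds geometry to this task. There are $k$ servers in a metric space, points are requested one at a time, and a server must reach each request before the next one is revealed. The cost is the total distance travelled. Paging is the case in which all distances are equal.

\begin{defin}
A randomized online algorithm $A$ is \emph{$c$-competitive} if there is a constant $I$ such that
$\E\,\cost(A(\varrho))\le c\cdot\opt(\varrho)+I$
for every request sequence $\varrho$ fixed in advance. Here $\opt(\varrho)$ is the least cost of serving $\varrho$.
\end{defin}

For deterministic algorithms the lower bound is $k$ \cite{MMS}. The upper bound $2k-1$ of \cite{KP} was lowered to $k$ in the recent preprint \cite{CKZ}. The randomized ratio of paging is $1+\frac12+\dots+\frac1k$ \cite{FKL,MS}. Bubeck, Coester and Rabani \cite{BCR} proved that the randomized ratio is $\Omega(\log k)$ on every space with more than $k$ points, and $\Omega(\log^2k)$ on some spaces. A preprint of OpenAI \cite{OAI} gives $O(\log^2k)$ on all spaces. Many of the upper bounds rest on the following trees, introduced by Bartal \cite{B}.

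\begin{defin}
A \emph{$\mu$-HST of height $h$} is the set of leaves, with the path metric, of a finite rooted tree in which every root-to-leaf path has the edge lengths $\mu^{h-1},\dots,\mu,1$.
\end{defin}

On sufficiently separated HSTs, the ratio $O(h\log(kh))$ was obtained in \cite{BBMN} and $O(\log^2k)$ in \cite{BCLLM}. The tree allocation theorem of \cite{OAI} loses only a factor $O(\log k)$, with an unspecified constant.

Our subject is the cost of putting spaces together. Given competitive algorithms for widely separated blocks, how well can their union be served? Seiden \cite{S} gave a decomposition theorem that yields polylogarithmic ratios for polylogarithmically many blocks. Nagy-Gy\"orgy \cite{NG} allowed any number of blocks. She assumed that the blocks have ratio $f(\ell)$ for $\ell$ servers, in the sense of (\ref{hyp}) below, and that their distance is $\mu\ge k$ times their diameter. Her theorem gives the ratio $O(f(k)\log k)$. For general blocks we know of no earlier bound better than the minimum of this and $O(\log^2k)$. If a block has more than $k$ points, this minimum is of order $\log^2k$, however good the algorithms of the blocks are.

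We remove the factor $\log k$, and the constant factor as well. Under the assumptions of \cite{NG}, Theorem~\ref{main} gives the ratio
\[
\bigl(1+O(1/\sqrt{\ln k})\bigr)\max\{f(k),\ln k\}.
\]
In general no algorithm can beat either $f(k)$ or $\ln k$. If $\mu\ge Ck$ and $f(k)\ge C\ln k$ for a suitable constant $C$, we get the ratio $f(k)$ itself. On $\mu$-HSTs of height $h\le\ln k$ with $\mu\ge\ln^3k$ we get $\ln k+O(\sqrt{h\ln k})$, where \cite{NG} has $(O(\log k))^h$ for $\mu\ge k$. In view of \cite{OAI}, what is new for HSTs is the leading constant.

As in Cot\'e, Meyerson and Poplawski \cite{CMP}, servers are allocated to blocks according to the increments of the optimal costs of the blocks. These increments need not be convex in the number of servers, and for nonconvex costs fractional allocations cannot in general be rounded \cite{BBMN}. Our first new ingredient is that the increments can be replaced online by convex ones, with a small error (Lemma~\ref{convex}). Convex allocation can be treated as paging with penalties. This idea and the exponential eviction rule come from Bansal, Buchbinder and Naor \cite{BBN10,BBN12}. The second ingredient is an eviction rule under which the $j$th server of a block costs only about $\ln(k/j)$ in the ratio. This is paid for by the difference $f(k)-f(j)$. Size-dependent slack and a special treatment of the largest block appear for task systems in \cite{BBBT,FM} and for trees in \cite{OAI}. The rounding is that of Blum, Burch and Kalai \cite{BBK}, with a finer count of the moves. We make no claim about running time.

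\section{Notation}

Throughout, $k\ge2$. A space is \emph{$\mu$-decomposable} if it is a disjoint union of blocks $B_1,\dots,B_t$ of diameter at most $\delta>0$, and points of different blocks are at distance exactly $\Delta\ge\mu\delta$. A move between two blocks is a \emph{jump}. The cost of the other moves is the \emph{inner cost}. Servers may share a point, so configurations are multisets.

We write $\opt(\ell,\varrho)$ for the optimal cost of $\varrho$ with $\ell$ servers whose initial positions are chosen freely. Our spaces are bounded, so this freedom does not affect competitive ratios. The letter $I$ denotes a quantity that does not depend on the input sequence and may change from line to line. The constants in $O(\cdot)$ are absolute, and $u_+=\max\{u,0\}$.

Fix a block, let $\varrho_1,\varrho_2,\dots$ be the requests in it, and let $\varrho_{\le i}$ consist of the first $i$ of them. Put
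\begin{align*}
h_i(\ell)&=\opt(\ell,\varrho_{\le i})-\opt(\ell,\varrho_{\le i-1}) &&(1\le\ell\le k),\\
c_i(j)&=h_i(j-1)-h_i(j) &&(2\le j\le k).
\end{align*}
Thus $c_i(j)$ is what the $j$th server saves on the $i$th request. These numbers are nonnegative (Lemma~\ref{hit}). The next lemma is proved in Section~\ref{secopt}.

\begin{lemma}\label{convex}
Let $\eta=2\delta\lceil\log_2k\rceil$. There are numbers $\tilde c_i(2)\ge\dots\ge\tilde c_i(k)\ge0$, depending only on $\varrho_{\le i}$, such that
$\bigl|\sum_{m\le i}(\tilde c_m(j)-c_m(j))\bigr|\le\eta$ for all $i$ and $j$.
\end{lemma}

Summation by parts for each $j$ then gives, for any $n_i\in\{1,\dots,k\}$ and any weights $\omega_j\in[0,\Omega]$,
\begin{equation}\label{conv}
\Bigl|\sum_i\sum_{n_i<j\le k}\omega_j\bigl(\tilde c_i(j)-c_i(j)\bigr)\Bigr|
\le\Omega\eta\Bigl(k+\sum_i|n_{i+1}-n_i|\Bigr).
\end{equation}
When $i$ runs over the requests of the whole space, $h_i$, $c_i$ and $\tilde c_i$ are computed in the block of the $i$th request. In this sense we put $U=\sum_ih_i(k)$.

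Given $\phi\ge1$ and $F\ge\phi\ln(k+1)$, let
\[
\theta_j=\ln\frac{k+1}{j},\qquad F_j=F-\phi\theta_j\qquad(1\le j\le k+1),
\]
so that $0\le F_1\le\dots\le F_{k+1}=F$.

A single block sees its requests interleaved with arrivals and departures of servers. It never holds more than $k$ servers, and it holds $n_i\ge1$ of them at its $i$th request. The algorithm of the block decides where an arriving server lands and which server departs.

\begin{defin}\label{resize}
A block is \emph{$(F,\phi,K_0,K_1)$-resizable} if it has a randomized online algorithm whose expected inner cost on every such input is at most
\[
\sum_iF_{n_i+1}h_i(n_i)+\sum_{\text{departures}}\Bigl(K_0+K_1\frac{\ell}{k}\Bigr)+I,
\]
where $\ell$ is the number of servers in the block just before the departure.
\end{defin}

\section{Algorithm $\Y$}

The assumption of \cite{NG} is as follows. For $2\le\ell\le k$, every block has a randomized $\ell$-server algorithm $A$ which, from any initial configuration, satisfies
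\begin{equation}\label{hyp}
\E\,\cost(A(\varrho))\le f(\ell)\,\opt(\ell,\varrho)+\frac{f(\ell)}{\ln\ell}\,\ell\delta ,
\end{equation}
and $f(\ell)/\ln\ell$ is nondecreasing. We will see that such blocks are resizable. It is therefore enough to decide how many servers each block gets.

\subsection{The algorithm}

Fix $0<\eps\le1$. For $1\le j\le k$ and $u,z\in[0,1]$ let
\[
v_j(u)=\exp\bigl(-(1+\eps)\,\theta_j\,(1-(1+\eps)u)_+\bigr),\qquad
g_j(z)=\frac{\int_0^zv_j}{\int_0^1v_j},
\]
and let $g_j(z)=0$ for $z<0$. On $[0,1]$ the function $g_j$ is convex and increases from $0$ to $1$. Since $v_{j+1}/v_j$ is nonincreasing, $g_j\le g_{j+1}$. Moreover $\eps/2\le\int_0^1v_j\le1$, $v_j(0)\le j/(k+1)$ and $v_j'\le(1+\eps)^2\theta_jv_j$. Hence
\begin{equation}\label{speed}
g_j'(z)\le\frac2\eps\qquad\text{and}\qquad
g_j'(z)\le(1+\eps)^2\theta_j\,g_j(z)+\frac2\eps\cdot\frac{j}{k+1}.
\end{equation}

\paragraph{The fractional allocation.}
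A \emph{page} is a pair $p=(s,j)$ with $1\le s\le t$ and $1\le j\le k$. It stands for the $j$th server of $B_s$, and $j$ is its \emph{rank}. In a sum over pages $p$, the letters $s$ and $j$ denote the block and the rank of $p$. Each page has an \emph{age} $z_p\le1$. Put
\[
x_p=g_j(z_p),\qquad y_s=\sum_j(1-x_{s,j}).
\]
A page is \emph{alive} if $z_p<1$. Initially $z_{s,j}=0$ if $B_s$ holds at least $j$ servers, and $z_{s,j}=1$ otherwise. When the $i$th request arrives, say in $B_{s_0}$, we do the following.

\begin{enumerate}
\item Set $z_{s_0,1}=-\infty$. For $j\ge2$ subtract $\tilde c_i(j)/\Delta'$ from $z_{s_0,j}$, where $\Delta'=\Delta-2\delta-2\eta$.
\item While $\sum_sy_s>k$, run the following continuous process. Let $T_s$ be the current number of alive pages of $B_s$, and let $H=\sum_sT_s-k$. Let $S$ contain, for each $s$, the $\min\{H,T_s\}$ alive pages of $B_s$ of highest rank. Increase the ages of the pages in $S$ at unit speed.
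\item Replace all negative ages by $0$.
\end{enumerate}

Every step preserves $z_{s,1}\le\dots\le z_{s,k}$; in Step~1 this is due to Lemma~\ref{convex}. So the alive pages of $B_s$ have the ranks $1,\dots,T_s$, and $x_{s,j}$ is nondecreasing in $j$. During Step~2 we have $H\ge1$, the set of alive pages only shrinks, and $S$ contains a page of finite age. Thus Step~2 ends in finite time, after finitely many changes of $S$, with $\sum_sy_s=k$ and $x_{s_0,1}=0$.

From now on $z_p,x_p,y_s$ denote the values \emph{after} Step~3 of the current request, and $z_p^-,x_p^-,y_s^-$ the values before Step~1. In contrast, $S$, $H$, $T_s$ and the word ``alive'' refer to a moment of Step~2. The sign $\int$ without limits denotes integration over the time of Step~2, summed over all requests.

\paragraph{Rounding.}
We keep a random set $\cC$ of $k$ pages, initially the pages of age $0$. A \emph{swap out of $p$} subtracts $1$ from coordinate $p$ of the incidence vector of $\cC$ and adds $1$ to another coordinate.

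\begin{lemma}\label{round}
Let $a_p=\Pr[p\notin\cC]$. Fix a page $p_0$ and numbers $0\le d_p\le1-a_p$ with $d_{p_0}=0$ and $d:=\sum_pd_p\le a_{p_0}$. We can turn $\cC$ into a random $k$-set that misses $p_0$ with probability $a_{p_0}-d$ and every other $p$ with probability $a_p+d_p$. This takes at most one \emph{main} swap, which is out of $p$ with probability $d_p$, and \emph{repair} swaps whose expected number is at most $2\max_{\cC}\sum_{p\notin\cC}d_p$. The maximum is over the possible values of the original set.
\end{lemma}

\begin{proof}
On a part of the event $p_0\notin\cC$ of probability $d$, add $1$ at $p_0$ and subtract $1$ at a page $p$ drawn independently with probability $d_p/d$. All coordinates now have the required means. Every vector has sum $k$, entries in $\{-1,0,1\}$ and at most one entry $-1$. The probability of such an entry is at most $\max_\cC\sum_{p\notin\cC}d_p$.

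Take the pages $p$ one by one. The mean of coordinate $p$ is nonnegative, so the outcomes $\alpha$ with $\alpha_p=-1$ can be paired with outcomes $\beta$ with $\beta_p=1$ of equal probability, splitting outcomes if needed. The vector $\alpha$ has $k+1$ ones, and $\beta$ has at most $k$ ones outside $p$. Hence $\alpha_{p'}=1$ and $\beta_{p'}\le0$ for some $p'$. Move a unit from $p'$ to $p$ in $\alpha$, and from $p$ to $p'$ in $\beta$. This keeps the means, removes the negative entry of $\alpha$, and creates no new one.
\end{proof}

The algorithm has two versions, which differ in the vector that is rounded.

\emph{Version $\Y_1$} keeps $\Pr[p\notin\cC]=x_p$, passing from $x^-$ to $x$ along Step~2. A page with $x_p>x_p^-$ follows the value $\max\{x_p^-,g_j(\text{current age of }p)\}$. This value grows only while $p\in S$, and by convexity it grows at a rate of at most $g_j'(z_p)$. The pages with $x_p<x_p^-$ are lowered one after another so that the sum stays constant. We cut Step~2 into finitely many intervals, in each of which the set of alive pages and the page being lowered are fixed. Lemma~\ref{round} is applied once per interval.

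\emph{Version $\Y_2$} uses $\eps=1$ and keeps $\Pr[(s,j)\notin\cC]=\min\{1,(j-y_s)_+\}$. At a request, the increases of these probabilities add up to $\sum_s(y_s^--y_s)_+$. We divide the increases among the pages whose probability falls, and apply Lemma~\ref{round} once for each such page.

After each application of the lemma, we make the fewest jumps that give every block as many servers as it has pages in $\cC$. The number of jumps out of a block is at most the number of swaps out of its pages. In the end $(s_0,1)\in\cC$, so $B_{s_0}$ has a server, and its algorithm from Definition~\ref{resize} serves the request. The algorithms of the blocks use random bits independent of $\cC$.

\medskip
We can now state the main result.

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following holds. Let $f(\ell)/\ln\ell$ be nondecreasing for $2\le\ell\le k$, and let $M$ be a $\mu$-decomposable space whose blocks satisfy (\ref{hyp}).
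\begin{enumerate}
\item[(a)] If $\mu\ge k$, then $M$ has a randomized $k$-server algorithm that is $\bigl(1+O(1/\sqrt{\ln k})\bigr)\max\{f(k),\ln k\}$-competitive.
\item[(b)] If $\mu\ge Ck$, then $M$ has one that is $\max\{f(k),C\ln k\}$-competitive.
\item[(c)] If $\mu\ge Ck\ln k$, then both conclusions hold with arbitrary additive constants in (\ref{hyp}).
\end{enumerate}
\end{thm}

It will be derived from the following guarantee for Algorithm $\Y$.

\begin{thm}\label{tech}
Let all blocks be $(F,\phi,K_0,K_1)$-resizable, let $\Delta'>0$, and put
\[
\tau=\frac{\Delta+K_0+2F\eta}{\Delta'},\qquad\kappa=\frac{K_1}{\Delta'}.
\]
\begin{enumerate}
\item[(a)] If $\phi\ge(1+\eps)^2\tau$, then $\Y_1$ is $\bigl(F+\phi+16(\tau+\kappa)/\eps\bigr)$-competitive.
\item[(b)] If $\phi\ge2^{24}(\tau+\kappa)$, then $\Y_2$ is $F$-competitive.
\end{enumerate}
\end{thm}

The next two subsections compare the online cost and the optimal cost with the same quantity, $U+\Delta'\int H$. The constants are not optimized.

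\subsection{Upper bound}

We work under the assumptions of Theorem~\ref{tech}.

\begin{lemma}\label{basic}
At every moment of Step~2,
\begin{equation}\label{holes}
\sum_{p\text{ alive}}x_p=\sum_s(T_s-y_s)=H
\qquad\text{and}\qquad
\sum_{p\in S}\frac{j}{k+1}\le2H,
\end{equation}
and $T_s\ge y_s$ for all $s$. Furthermore, for all $s$ and $1\le m\le J\le k$,
\begin{equation}\label{cheb}
\sum_{j=m}^J\theta_jx_{s,j}\le(\theta_J+1)\sum_{j=m}^Jx_{s,j}.
\end{equation}
\end{lemma}

\begin{proof}
A page that is not alive keeps age $1$ until the request is finished. So $\sum_{j\le T_s}x_{s,j}=T_s-y_s$, and the identity follows from $\sum_sy_s=k$. The ranks in $S$ add up to at most $\min\{H,k\}\sum_sT_s=\min\{H,k\}(k+H)\le2kH$.

Since $\theta_j$ decreases and $x_{s,j}$ does not, Chebyshev's sum inequality gives (\ref{cheb}) with the mean of $\theta_m,\dots,\theta_J$ as the factor. This is at most the mean of $\theta_1,\dots,\theta_J$, which equals $\theta_J+J^{-1}\ln(J^J/J!)\le\theta_J+1$.
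\end{proof}

Give a jump out of a block holding $\ell$ servers the price $\tau+\kappa\ell/k$, and let $P$ be the expected total price of the jumps.

\begin{lemma}\label{master}
Let $w_1,\dots,w_k$ be continuous nondecreasing functions on $[0,1]$ with $w_j(0)=0$. Suppose that for every request and every $J\le k$,
\begin{equation}\label{star}
\E\sum_{n<j\le J}F_j\le\sum_{j\le J}w_j(z_{s,j}),
\end{equation}
where $B_s$ is the block of the request and $n$ is its number of servers when the request is served. Then the expected cost is at most
\[
FU+\Delta'\Bigl(P+\int\sum_{p\in S}w_j(z_p)\Bigr)+I.
\]
\end{lemma}

\begin{proof}
Conditioned on the history of $\cC$, every block has a fixed input, so Definition~\ref{resize} applies. We have
$F_{n+1}h_i(n)\le Fh_i(k)+\sum_{n<j\le k}F_jc_i(j)$.
A jump changes the number of servers in two blocks. So by (\ref{conv}), replacing $c$ by $\tilde c$ costs at most $2F\eta$ per jump, plus a constant. The expected cost is therefore at most
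\[
FU+\Delta'P+\sum_i\E\sum_{n_i<j\le k}F_j\tilde c_i(j)+I .
\]
Put $\tilde c_i(k+1)=0$. Multiply (\ref{star}) by $\tilde c_i(J)-\tilde c_i(J+1)\ge0$ and sum over $2\le J\le k$. This bounds the $i$th term above by $\sum_{j\ge2}\tilde c_i(j)w_j(z_{s,j})$.

Let $G_j(z)=\int_0^zw_j$. Suppose that at some request the age of $p$ is lowered by $\pi_p<\infty$ in Step~1, and $p$ spends time $\lambda_p$ in $S$. Then $z_p=(z_p^--\pi_p+\lambda_p)_+$. As $G_j$ is convex and $w_j(0)=0$,
\[
G_j(z_p)-G_j(z_p^-)\le w_j(z_p)(z_p-z_p^-)=w_j(z_p)(\lambda_p-\pi_p).
\]
For the page whose age was set to $-\infty$ we have $z_p=0$, and the left side is at most $0$. Summing over all pages and requests, we get
\[
\sum_i\sum_{j\ge2}\tilde c_i(j)w_j(z_{s,j})\le\Delta'\int\sum_{p\in S}w_j(z_p)+I.\qedhere
\]
\end{proof}

When checking (\ref{star}) we drop the index $s$. We put $X_J=\sum_{j\le J}x_j$, and let $Z$ be the number of pages of the block of rank at most $J$ that are missing from $\cC$. In both versions
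\begin{equation}\label{Z}
n\ge J-Z\qquad\text{and}\qquad\E Z\le X_J,
\end{equation}
since $\E Z=X_J$ in $\Y_1$ and $\E Z=(J-y_s)_+$ in $\Y_2$.

\begin{lemma}\label{up1}
If $\phi\ge(1+\eps)^2\tau$, then the expected cost of $\Y_1$ is at most
\[
\Bigl(F+\phi+\frac{16(\tau+\kappa)}{\eps}\Bigr)\Bigl(U+\Delta'\int H\Bigr)+I.
\]
\end{lemma}

\begin{proof}
Take $w_j=(F_j+\phi)g_j$. The left side of (\ref{star}) is at most $F_JX_J$ by (\ref{Z}), and the right side is at least $F_JX_J$ by (\ref{cheb}).

Consider an interval of length $L$ in the rounding. At its start $\cC$ consists of alive pages. So it misses exactly $H$ alive pages, and $B_s$ holds at most $T_s$ servers. We have $d_p\le Lg_j'(z_p)\le2L/\eps$ for $p\in S$, and $d_p=0$ otherwise. By Lemma~\ref{round},
\[
P\le\int\Bigl(\sum_{p\in S}\Bigl(\tau+\kappa\frac{T_s}{k}\Bigr)g_j'(z_p)+\frac{4(\tau+\kappa)}{\eps}H\Bigr).
\]
By (\ref{speed}) and (\ref{holes}), this integrand plus $\sum_{p\in S}w_j(z_p)$ is at most
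\[
\sum_{p\in S}\bigl(F+\phi-(\phi-(1+\eps)^2\tau)\theta_j\bigr)x_p
+4\kappa\sum_{p\in S}\frac{T_s}{k}\theta_jx_p+\frac{8(\tau+\kappa)}{\eps}H .
\]
The first term is at most $(F+\phi)H$. In the second we apply (\ref{cheb}) to each block, with $J=T_s$. As $T(\theta_T+1)\le k+1\le2k$ for $1\le T\le k$, this term is at most $8\kappa H$. Lemma~\ref{master} finishes the proof.
\end{proof}

\begin{lemma}\label{up2}
If $\phi\ge2^{24}(\tau+\kappa)$, then the expected cost of $\Y_2$ is at most $F\bigl(U+\Delta'\int H\bigr)+I$.
\end{lemma}

\begin{proof}
Put $q_j(z)=\theta_jzg_j(z)$ and $w_j=Fg_j-2^{-9}\phi q_j$. The function $w_j$ is nondecreasing, because $\phi\theta_j\le F$ and $g_j\le g_j'$. We show that (\ref{star}) holds in spite of the subtracted term, and that this term pays for all jumps.

\smallskip\noindent\emph{Part 1: condition (\ref{star}).} We claim that
\begin{equation}\label{qsum}
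\sum_{j\le J}q_j(z_j)\le128\,X_J\Bigl(\theta_J+\frac{X_J}{k+1}\Bigr).
\end{equation}
If $J\le(k+1)/2$, then $\theta_J+1\le3\theta_J$, and (\ref{cheb}) suffices. Let $J>(k+1)/2$. For $m\ge J/2$ we have $v_m\ge e^{-2\theta_m}\ge1/16$, and so $x_m\ge z_m/16$. For $j\le J$, at least $(J-j+1)/2$ ranks lie in $[\max\{j,J/2\},J]$, and their ages are at least $z_j$. Hence $z_j\le32X_J/(J-j+1)$. The inequality $u\ln(1/u)\le1-u$ gives $\ln\frac Jj\le\frac{J-j}{J}(1+\ln\frac Jj)$. With (\ref{cheb}) we obtain
\[
\sum_{j\le J}z_jx_j\ln\frac Jj\le\frac{32X_J}{J}\sum_{j\le J}\Bigl(1+\ln\frac Jj\Bigr)x_j\le\frac{64X_J^2}{J}.
\]
Since $\theta_j=\theta_J+\ln(J/j)$, this proves (\ref{qsum}).

Next, $\theta_{J-m}\ge\theta_J+m/(k+1)$ and $\theta_J\ge1/(k+1)$. Therefore
$\sum_{J-Z<j\le J}\theta_j\ge\frac12Z\bigl(\theta_J+\frac Z{k+1}\bigr)$. By (\ref{Z}),
\[
\sum_{n<j\le J}F_j\le\Gamma(Z),\qquad\text{where }\ \Gamma(u)=Fu-\frac\phi4\,u\Bigl(\theta_J+\frac u{k+1}\Bigr).
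\]
The function $\Gamma$ is concave. It is increasing on $[0,k]$, since $\phi\theta_J\le F$ and $\phi\le F$. So $\E\,\Gamma(Z)\le\Gamma(X_J)$, and (\ref{star}) follows from (\ref{qsum}).

At each moment of Step~2 define
\[
Q=\sum_{p\in S}q_j(z_p)+\sum_{p\text{ alive},\ p\notin S}\theta_jx_p .
\]
From (\ref{holes}) and $F\ge\phi\theta_j$ we get
\begin{equation}\label{slack}
\sum_{p\in S}w_j(z_p)\le FH-2^{-9}\phi Q .
\end{equation}

\smallskip\noindent\emph{Part 2: the jumps.} Call $B_s$ \emph{light} at a request if $y_s\le k/2$. At most one block is not light. Let $S'$ be the set of pages of $S$ in light blocks, and put $\hat y_s=\min\{y_s,k/2\}$.

By Lemma~\ref{round}, a request causes at most $\frac32\sum_s|y_s-y_s^-|$ jumps in expectation. Move from $y^-$ to $y$ along a segment. At any time at most one coordinate exceeds $k/2$, and its speed is at most the sum of the other speeds. Hence $\sum_s|y_s-y_s^-|\le2\sum_s|\hat y_s-\hat y_s^-|$. Over the whole sequence, the increases of the $\hat y_s$ exceed their decreases by at most $k$. Only a light block can have a decrease, and this decrease is at most
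\[
\sum_j(x_{s,j}-x_{s,j}^-)_+\le\sum_j\lambda_{s,j}\,g_j'(z_{s,j}),
\]
where $\lambda_p$ is again the time spent in $S$. Consequently
$P\le6(\tau+\kappa)\int\sum_{p\in S'}g_j'(z_p)+I$.

For $z\le1/4$ we have $v_j(z)\le e^{-\theta_j}$, and so
\begin{equation}\label{young}
g_j'(z)\le\frac{2j}{k+1}\qquad(0\le z\le1/4).
\end{equation}
Together with (\ref{speed}), this gives $g_j'(z)\le16q_j(z)+2j/(k+1)$ on all of $[0,1]$. Let
\[
r=\min\Bigl\{k,\sum_{B_s\text{ light}}T_s\Bigr\}.
\]
Then $\sum_{p\in S'}j/(k+1)\le2Hr/k$. For $r=k$ this follows from (\ref{holes}). For $r<k$ it holds because $B_s$ has at most $H$ pages in $S$, each of rank at most $T_s$. Thus
\begin{equation}\label{jumps}
P\le6(\tau+\kappa)\int\Bigl(16Q+\frac{4Hr}{k}\Bigr)+I .
\end{equation}

\smallskip\noindent\emph{Part 3: a lower bound on $Q$.} The values $x_p$ of the alive pages add up to $H$. We discard two kinds of pages.

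First, discard the pages of $S$ with $z_p\le1/8$. By (\ref{young}) and (\ref{holes}), their values add up to at most $H/2$.

Second, put $b=r/16$ and discard the alive pages of rank at least $k+1-b$. A block has at most $b$ of these, and if it has any, then $T_s\ge k-b$. If such a block is light, then $T_s-y_s\ge k/2-b\ge7b$. So by (\ref{holes}) the light blocks together have at most $H/7$ such pages. If such a block is not light, then $16b=r\le k+H-T_s\le H+b$, so it has at most $H/15$ of them. In total there are fewer than $H/4$.

The values of the remaining alive pages add up to at least $H/4$. Each of these pages has $\theta_j\ge(k+1-j)/(k+1)\ge b/(2k)$ and contributes at least $\theta_jx_p/8$ to $Q$. Hence $Q\ge Hr/(1024k)$. Now (\ref{jumps}) gives
\[
P\le6\cdot4112\,(\tau+\kappa)\int Q+I\le2^{-9}\phi\int Q+I .
\]
The lemma follows from (\ref{slack}) and Lemma~\ref{master}.
\end{proof}

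\subsection{Analyzing the optimal cost}\label{secopt}

We first consider a single block. For a nonempty multiset $X$ of its points, let $W_i(X)$ be the least cost of serving $\varrho_{\le i}$ with $|X|$ servers that start anywhere and end in $X$. This function is $1$-Lipschitz for the matching distance $\dist$. We need a form of the quasiconvexity of \cite{KP}.

\begin{lemma}\label{exch}
If $|X'|>|X|\ge1$, then there is a point $p\in X'$ with
\[
W_i(X+p)+W_i(X'-p)\le W_i(X)+W_i(X').
\]
\end{lemma}

\begin{proof}
The value $W_i(X)$ is the least length of a matching that assigns to every request (a left vertex) its own successor (a right vertex). A successor is a later request or an element of $X$. Take optimal matchings for $X$ and $X'$, treating $X$ and $X'$ as disjoint sets of vertices. In the union of the two matchings all left vertices have degree two.

Every $p\in X'$ is an end of an alternating path, possibly with no edges. If the path has edges, its other end is a right vertex covered only by the first matching. So these $|X'|$ paths are disjoint, and one of them avoids $X$. Exchanging the matchings along this path gives matchings for $X+p$ and $X'-p$ of the same total length.
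\end{proof}

Let $\psi_i(X)=W_i(X)-\opt(|X|,\varrho_{\le i})\ge0$, and $\psi_i(\emptyset)=0$. Apply Lemma~\ref{exch} with $|X'|=|X|+1$, choosing one of the two multisets so that $\psi_i$ vanishes on it. We obtain:
\begin{quote}
$(*)$ To every nonempty $X$ some point can be added without increasing $\psi_i$. If $|X|\ge2$, some point can also be deleted without increasing $\psi_i$.
\end{quote}
By the Lipschitz property it follows that, for all $X$ and all points $p$,
\begin{equation}\label{lip}
|\psi_i(X+p)-\psi_i(X)|\le\delta .
\end{equation}
Parts (a)--(c) of the next lemma are essentially from \cite{CMP}. The point of (d) is that the error does not grow with $j'-j$.

\begin{lemma}\label{hit}
\begin{enumerate}
\item[(a)] $\delta\ge h_i(1)\ge\dots\ge h_i(k)\ge0$.
\item[(b)] If a solution has $n_i$ servers in the block at the $i$th request, then $\sum_ih_i(n_i)$ is at most its inner cost in the block plus $\delta$ times the number of arrivals and departures.
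\item[(c)] Given $n_i\in\{1,\dots,k\}$ for $a<i\le b$, these requests can be served at inner cost at most $\sum_{a<i\le b}h_i(n_i)$, with $n_i$ servers at request $i$ and $|n_{i+1}-n_i|$ arrivals or departures between requests $i$ and $i+1$. The initial positions and the places of arrival are chosen freely.
\item[(d)] For $2\le j<j'\le k$ and $a\le b$ we have $\sum_{a<i\le b}(c_i(j')-c_i(j))\le2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $h_i(\ell)=\min\{\psi_{i-1}(X):|X|=\ell,\ \varrho_i\in X\}$, which is nonincreasing in $\ell$ by $(*)$. A single server pays at most $\delta$ per request.

(b) Follow the value of $\psi$ on the servers of the solution in the block. It starts at $0$ and stays nonnegative. An inner move raises it by at most its length, and an arrival or departure raises it by at most $\delta$. If $\varrho_i\in X$, then $W_i(X)=W_{i-1}(X)$, so the $i$th request lowers it by $h_i(n_i)$.

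(c) We work backwards, starting from $X_b'$ of size $n_b$ with $\psi_b(X_b')=0$. Given $X_i'$, choose $X_i\ni\varrho_i$ of the same size with $W_i(X_i')=W_{i-1}(X_i)+\dist(X_i,X_i')$. If $i>a+1$, use $(*)$ to add or delete points until we get $X_{i-1}'$ of size $n_{i-1}$ with $\psi_{i-1}(X_{i-1}')\le\psi_{i-1}(X_i)$. The claim follows by summing
\[
\dist(X_i,X_i')=\psi_i(X_i')-\psi_{i-1}(X_i)+h_i(n_i).
\]

(d) Let $V(X)$ be the least cost of serving $\varrho_{a+1},\dots,\varrho_b$ starting from $X$. Reversing time shows that Lemma~\ref{exch} holds for $V$. We have
\[
\bar h(\ell):=\sum_{a<i\le b}h_i(\ell)=\min_{|X|=\ell}\bigl(\psi_a(X)+V(X)\bigr).
\]
Take minimizers $X$ for $\ell=j-1$ and $X'$ for $\ell=j'$. Move a point from $X'$ to $X$ without increasing $V(X)+V(X')$. By (\ref{lip}),
$\bar h(j)+\bar h(j'-1)\le\bar h(j-1)+\bar h(j')+2\delta$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{convex}]
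Add two artificial ranks by setting $c_i(1)=\tilde c_i(1)=\delta$ and $c_i(k+1)=\tilde c_i(k+1)=0$. For $1\le u<u'\le k+1$ let
\[
D_i(u,u')=\max_{0\le a\le i}\ \sum_{a<m\le i}\bigl(c_m(u')-c_m(u)\bigr).
\]
By Lemma~\ref{hit}(a) and (d), $0\le D_i(u,u')\le2\delta$. The definition also gives, for $u<j<u'$ in the second line,
\begin{align}
D_i(u,u')&\ge D_{i-1}(u,u')+c_i(u')-c_i(u),\label{D1}\\
D_i(u,u')&\le D_i(u,j)+D_i(j,u').\label{D2}
\end{align}
Write $e_i(j)=\sum_{m\le i}(\tilde c_m(j)-c_m(j))$. Call a pair of ranks $u<u'$, for which $\tilde c$ is already defined, \emph{good} if for all $i$
\[
\tilde c_i(u)\ge\tilde c_i(u')\qquad\text{and}\qquad e_i(u)-e_i(u')\le D_i(u,u').
\]
The pair $(1,k+1)$ is good. Given a good pair $(u,u')$ and $u<j<u'$, we define $\tilde c_i(j)$ by induction on $i$ so that $(u,j)$ and $(j,u')$ are good. With $e=e_{i-1}(j)-c_i(j)$, we need $e_i(j)=e+\tilde c_i(j)$ to lie in both of the intervals
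\[
\bigl[e+\tilde c_i(u'),\ e+\tilde c_i(u)\bigr],\qquad
\bigl[e_i(u)-D_i(u,j),\ e_i(u')+D_i(j,u')\bigr].
\]
They are nonempty, by the goodness of $(u,u')$ and (\ref{D2}). They intersect, because the induction hypothesis and (\ref{D1}) give
\begin{align*}
e_i(u)-e-\tilde c_i(u)&=e_{i-1}(u)-e_{i-1}(j)+c_i(j)-c_i(u)\le D_i(u,j),\\
e+\tilde c_i(u')-e_i(u')&=e_{i-1}(j)-e_{i-1}(u')+c_i(u')-c_i(j)\le D_i(j,u').
\end{align*}
We take the least common point. It depends only on $\varrho_{\le i}$, and it satisfies $|e_i(j)|\le\max\{|e_i(u)|,|e_i(u')|\}+2\delta$.

Start from $(1,k+1)$ and always choose $j=\lfloor(u+u')/2\rfloor$. After at most $\lceil\log_2k\rceil$ rounds of bisection all pairs $(j,j+1)$ are good, and $|e_i(j)|\le\eta$.
\end{proof}

We return to the whole space.

\begin{lemma}\label{low}
$U+\Delta'\int H\le\opt(k,\varrho)+I$.
\end{lemma}

\begin{proof}
Fix an optimal solution. Let it make $m^*$ jumps and have $n_i^*\ge1$ servers in the block of the $i$th request when serving it. Its inner cost is $\opt(k,\varrho)-\Delta m^*$. By Lemma~\ref{hit}(b) and (\ref{conv}),
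\begin{equation}\label{off}
U+\sum_i\sum_{n_i^*<j\le k}\tilde c_i(j)+\Delta'm^*\le\opt(k,\varrho)+I .
\end{equation}
Let $N_s$ be its current number of servers in $B_s$, and put
\[
\Phi=\sum_s\sum_{j>N_s}\bigl(1-\text{current age of }(s,j)\bigr)\ge0 .
\]
At each request the optimal solution moves first. All ages are then in $[0,1]$, so each of its jumps raises $\Phi$ by at most $1$. Step~1 raises $\Phi$ by $\sum_{j>n_i^*}\tilde c_i(j)/\Delta'$. In Step~2, $\Phi$ falls at the rate
\[
\sum_s\min\{H,(T_s-N_s)_+\}\ge H,
\]
since $\sum_s(T_s-N_s)=H$. Step~3 does not raise $\Phi$. Hence
\[
\Delta'\int H\le\Delta'm^*+\sum_i\sum_{n_i^*<j\le k}\tilde c_i(j)+I,
\]
and (\ref{off}) completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{tech}}

Theorem~\ref{tech} follows at once from Lemmas~\ref{up1}, \ref{up2} and \ref{low}. To apply it we need two simple facts.

\begin{lemma}\label{restart}
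Suppose that for $1\le\ell\le k$ and from any initial configuration, a block can be served online at expected cost at most $F_{\ell+1}\opt(\ell,\varrho)+\gamma\ell\delta$. Then the block is $(F,\phi,0,2\gamma k\delta)$-resizable.
\end{lemma}

\begin{proof}
Restart the algorithm after each arrival and each departure. By Lemma~\ref{hit}(c), the optimum of a period with $\ell$ servers is at most the sum of its $h_i(\ell)$. With at most $k$ exceptions, each arrival that raises the number of servers to $\ell$ can be paired with the next departure that lowers it from $\ell$. The additive terms of these two restarts total at most $2\gamma\ell\delta$.
\end{proof}

\begin{lemma}\label{warm}
Let a space of diameter at most $\delta$ have a $c$-competitive $\ell$-server algorithm $A$. Then from any initial configuration it has an online algorithm of expected cost at most $c\cdot\opt(\ell,\varrho)+(c+2)\ell\delta$.
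\end{lemma}

\begin{proof}
The quantity $\E\,\cost(A(\sigma))-c\cdot\opt(\ell,\sigma)$ is bounded above. Fix a sequence $\sigma$ for which it is within $\delta$ of its supremum. Simulate $A$ on $\sigma$, move to the resulting configuration, and then follow $A$. The expected cost on $\varrho$ is at most
\[
\ell\delta+\E\,\cost(A(\sigma\varrho))-\E\,\cost(A(\sigma))
\le\ell\delta+\delta+c\bigl(\opt(\ell,\sigma\varrho)-\opt(\ell,\sigma)\bigr).
\]
The last difference is at most $\opt(\ell,\varrho)+\ell\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A single server in a block pays at most $\opt(1,\varrho)+\delta$. This covers the case $\ell=1$ of Lemma~\ref{restart} in what follows.

(a) For bounded $k$ the $(2k-1)$-competitive algorithm of \cite{KP} suffices, so let $k$ be large. Put
\[
\eps=\frac1{\sqrt{\ln k}},\qquad
\phi=(1+\eps)^3\max\Bigl\{\frac{f(k)}{\ln k},1\Bigr\},\qquad
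F=\phi\ln(k+1)+1 .
\]
Then $F_{\ell+1}=\phi\ln(\ell+1)+1\ge f(\ell)$, and Lemma~\ref{restart} applies with $\gamma=\phi$. From $\delta\le\Delta/k$ we get $\kappa=O(\phi)$ and $\tau=1+O(\phi\ln^2k/k)$. For large $k$,
\[
\tau\le1+\frac{\phi\eps}{8}\le\frac{\phi}{(1+\eps)^3}+\frac{\phi\eps}{(1+\eps)^3}=\frac{\phi}{(1+\eps)^2}.
\]
Theorem~\ref{tech}(a) gives the ratio $F+O(\phi/\eps)=(1+O(\eps))\max\{f(k),\ln k\}$.

(b) Put $F=\max\{f(k),C\ln k\}$ and $\phi=F/\ln(k+1)\ge C/2$. Since $\ln\ell/\ln(\ell+1)$ is increasing,
\[
F_{\ell+1}=F\,\frac{\ln(\ell+1)}{\ln(k+1)}\ge F\,\frac{\ln\ell}{\ln k}\ge f(\ell)\qquad(2\le\ell\le k).
\]
So Lemma~\ref{restart} applies with $\gamma=2\phi$. For large $C$, the bound $\delta\le\Delta/(Ck)$ gives $\Delta'\ge\Delta/2$ and $\tau+\kappa\le2+O(\phi/C)=O(\phi/C)$. If $C$ is large enough, this is at most $2^{-24}\phi$, and Theorem~\ref{tech}(b) applies.

(c) By Lemma~\ref{warm} we may take $\gamma=F+2=O(\phi\ln k)$ in both arguments. As $\delta\le\Delta/(Ck\ln k)$, we get $\kappa=O(\phi/C)$, and the rest is unchanged.
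\end{proof}

Two remarks show that the theorem is tight.
\begin{enumerate}
\item Mapping all points outside a block to one point of the block increases no distance. So the ratio of $M$ is at least that of each block. In particular, if $\mu\ge Ck$ and some block has optimal ratio $f(k)\ge C\ln k$, then the optimal ratio of $M$ is exactly $f(k)$.
\item The uniform space on $k+1$ points decomposes into one-point blocks for every $\mu$, and its ratio exceeds $\ln k$ \cite{FKL}. So the term $\ln k$ in (a) is needed, with the coefficient $1$.
\end{enumerate}

\subsection{Corollaries}

Applying Theorem~\ref{main}(c) to each number of servers up to $k$ gives a statement that can be iterated any number of times without loss.

\begin{cor}
Let $f(\ell)/\ln\ell$ be nondecreasing and at least $C$, and let $\mu\ge Ck\ln k$. If all blocks of a $\mu$-decomposable space have $f(\ell)$-competitive $\ell$-server algorithms for $2\le\ell\le k$, then so does the space.
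\end{cor}

A separation of order $k$ is needed in our proof only to pay for the restarts. Most restarts can be avoided if spare servers can be parked. Let $B^+$ be the block $B$ together with $k$ \emph{parking points} $o_1,\dots,o_k$, each at distance $\delta$ from all other points.

\begin{lemma}\label{park}
If $B^+$ has an $F_{\ell+1}$-competitive $\ell$-server algorithm for every $1\le\ell\le k$, then $B$ is $(F+\phi\ln4+2,\ \phi,\ O(F\delta),\ 0)$-resizable.
\end{lemma}

\begin{proof}
Divide the time during which $B$ holds servers into epochs. An epoch that begins with $m\ge1$ servers ends when their number leaves $[m/2,2m]$. During the epoch we simulate on $B^+$ the algorithm of Lemma~\ref{warm} with $L=\min\{2m,k\}$ servers. For a request $\varrho_i$ we give it $\lceil F\rceil$ rounds of the requests $o_1,\dots,o_{L-n_i},\varrho_i$. Let $\nu$ be the number of arrivals and departures in the epoch. By Lemma~\ref{hit}(c), the simulated sequence has optimal cost at most $\sum_ih_i(n_i)+\nu\delta$, where the sum is over the epoch.

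Fix $o\in B$, and project $B^+$ onto $B$ by sending the parking points to $o$. This increases no distance. Suppose that at the end of some round all points of the round are occupied. Then we move the real servers to the projections of the $n_i$ simulated servers that remain after one is removed from each of $o_1,\dots,o_{L-n_i}$. If there is no such round, then in every round some simulated server enters or leaves a parking point. The simulation then pays at least $F\delta$, and we serve $\varrho_i$ by a round trip of cost at most $2\delta$.

Pad the real configuration to size $L$ with copies of $o$. After each request of the first kind it equals the projection of a simulated configuration, and each arrival or departure changes it by at most $\delta$. So the real cost of the epoch is at most $1+2/F$ times the simulated cost, plus $(\nu+L)\delta$. Since $L\le4n_i$,
\[
(1+2/F)F_{L+1}\le F_{n_i+1}+\phi\ln4+2 .
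\]
The remaining terms add up to $O(F\delta(\nu+L))$. Every epoch but the last has $\nu\ge m/2\ge L/4$, and in total there are at most $k$ more arrivals than departures.
\end{proof}

\begin{cor}\label{hst}
Let $\mu\ge\max\{1,\ln^3k\}$ and $1\le h\le\ln k$. Every $\mu$-HST of height $h$, whatever its degrees, has a randomized $k$-server algorithm with competitive ratio $\ln k+O(\sqrt{h\ln k})$.
\end{cor}

\begin{proof}
As before, we may assume that $k$ is large. Put $\eps=\sqrt{h/\ln k}$, $\phi=(1+\eps)^3\le8$ and $\beta=60/\eps$. We show by induction on $m\le h$ that every $\mu$-HST of height $m$ has a $(\phi\ln(\ell+1)+m\beta)$-competitive $\ell$-server algorithm for every $\ell\le k$. For $m=1$ this follows from \cite{MS}, and for $\ell=1$ it is trivial.

Let $m<h$, and consider $\ell\ge2$ servers on a tree of height $m+1$. It is $\mu$-decomposable into trees $B$ of height $m$, with $\delta=2(1+\mu+\dots+\mu^{m-1})$. Each $B^+$ is again a $\mu$-HST of height $m$, obtained by attaching paths to the root of $B$. So Lemma~\ref{park} applies with $\ell$ in place of $k$. It shows that the blocks are $(F,\phi,O(F\delta),0)$-resizable, where
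\[
F=\phi\ln(\ell+1)+m\beta+\phi\ln4+2=O(\ln k).
\]
Thus $\kappa=0$ and $\tau=1+O(\ln^2k/\mu)\le1+\eps$. Theorem~\ref{tech}(a) gives the ratio
\[
F+\phi+32/\eps\le\phi\ln(\ell+1)+(m+1)\beta .
\]
Finally, $\phi\ln(k+1)+h\beta=\ln k+O(\sqrt{h\ln k})$.
\end{proof}

If some vertex has more than $k$ children, the HST contains a uniform space on $k+1$ points. For such trees with $\mu\ge\ln^3k$ and $h=o(\log k)$, the optimal ratio is therefore $(1+o(1))\ln k$.

\section{Further questions}

For general blocks we need $\mu\ge k$, while Lemma~\ref{park} allows a polylogarithmic separation for blocks that remain competitive after parking points are added. Is the ratio $O(f(k)+\log k)$ attainable for all blocks when $\mu$ is a constant?

We also do not know the least $C$ for which Theorem~\ref{main}(b) holds, or the right order of the error term in Theorem~\ref{main}(a). Corollary~\ref{hst} leaves open the optimal leading constant for HSTs of unrestricted height.

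\end{document}
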